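# NEARLY LINEAR CONVERGENCE OF A SPECTRAL CONJUGATE GRADIENT METHOD AT NONDEGENERATE NONSMOOTH MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from Liu's spectral PRP direction, we construct a restarted two-term conjugate gradient method for nonsmooth problems. Its parameter is slightly larger than the Fletcher–Reeves one. The method is deterministic, stores a fixed number of vectors and needs no problem constants. Near a nondegenerate minimizer of a weakly convex function with an active manifold, a version with one trial step per iteration reaches accuracy $\varepsilon$ after $O(\log^2(1/\varepsilon))$ evaluations. If the function is also a finite maximum of smooth functions satisfying a Haar condition, the same order of iterations suffices under every weak Wolfe line search. These local bounds do not depend on the number of variables, and no two-term method has a smaller dimension-free order under weak Wolfe steps. Spectral methods whose parameter is bounded by the Fletcher–Reeves one need $\Omega(1/\varepsilon)$ iterations in the worst case.

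AMS Mathematics Subject Classification: 65K05, 90C30, 49J52.

*Key words and phrases*: Nonsmooth optimization, Spectral conjugate gradient method, Wolfe line search, Active manifold, Complexity.

## 1. Introduction

This paper asks how fast a conjugate gradient method can converge when the objective function is not differentiable at its minimizer. The problem is
$$\min_{x\in R^n}f(x),\tag{1}$$
with $f$ locally Lipschitz. Let $\partial_Bf(x)$ be the set of limits of $\nabla f$ along sequences of points of differentiability tending to $x$. We call its elements *gradients* of $f$ at $x$. Its convex hull is the Clarke subdifferential $\partial f(x)$, and $x$ is *stationary* if $0\in\partial f(x)$ [21].

A two-term conjugate gradient method uses gradients $g_k$ to generate
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge2).\tag{2}$$
The Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) parameters are
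$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{3}$$
Liu [1] combined $\beta_k^{PRP}$ with the spectral factor
$$\theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}.\tag{4}$$
The same direction appears in Cheng [2], and its FR analogue in [3]. Liu proved global convergence for smooth $f$ under the Wolfe line search, assuming that $0<g_k^Tg_{k-1}\le2\|g_k\|^2$ for large $k$. This hypothesis serves to give the bound
$$|\beta_k|\le\beta_k^{FR},\tag{5}$$
familiar from Gilbert and Nocedal [4].

Our starting point is a situation in which the hypothesis fails. When the iterates cross a kink near a minimizer, consecutive gradients can be almost opposite, and then $\beta_k^{PRP}>\beta_k^{FR}$. The factor (4) deletes the component of $d_{k-1}$ along $g_k$, which points across the kink. The excess of $\beta_k$ over $\beta_k^{FR}$ amplifies the rest, which points along the kink. The direction of a nonsmooth valley is therefore extracted at a geometric rate. To control this effect we use (2) and (4) with
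$$\beta_k=\tau\beta_k^{FR},\qquad\tau=1+1/h,\tag{6}$$
where $h$ is found adaptively, and we add restarts.

Conjugate gradient methods for nonsmooth functions go back to Wolfe [5] and Lemaréchal [6], from whom we take aggregated subgradients, null steps and restart tests. A recent spectral method [7] works with a smooth regularization instead. Lewis and Overton [8] observed that BFGS with a weak Wolfe line search often converges linearly on nonsmooth functions; see [9] for recent results on its convergence and failure. With that line search, the gradient method and scaled memoryless BFGS can fail on very simple examples [10, 11]. Linear rates for piecewise smooth functions are known for methods that store at least as many points or cuts as there are pieces [12, 13, 14].

The closest work is that of Davis and Jiang [15]. Their randomized method has bounded memory and needs $O(\log^3(1/\varepsilon))$ evaluations near a nondegenerate minimizer. To our knowledge this is the best dimension-free bound with bounded memory. We use their division into points near to and far from the active manifold. Our results are as follows.

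* For weakly convex functions with an active manifold, the local evaluation count drops to $O(\log^2(1/\varepsilon))$, without randomization (Theorem 4.5). We need no Lipschitz condition on the tangential parts of subgradients, which [15] requires. On the other hand, [15] does not assume weak convexity and accepts any Clarke subgradient. Both settings contain nondegenerate minimax problems.
* For finite maxima satisfying a Haar condition, $O(\log^2(1/\varepsilon))$ iterations suffice locally under every weak Wolfe line search (Theorem 4.5).
* Under weak Wolfe steps, no choice of coefficients in (2) improves this order with a constant independent of $n$ (Theorem 5.1). Under (4) and (5), the worst case is $\Omega(1/\varepsilon)$ (Theorem 5.2).

Section 2 states the algorithm, and Section 3 proves its global convergence. Section 4 establishes the rate, and Section 5 gives the lower bounds.

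## 2. New algorithm and sufficient descent property

The algorithm runs in cycles. A cycle starts at a *base point* $x$ with a target decrease $\Delta$ and a parameter $h$, and the index $k$ counts from 1 within it. Put $v_k=d_k/\|g_k\|^2$, $v_0=0$, $\theta_1=1$ and $\Lambda_0=0$. Then (2), (4) and (6) become the first three of the relations
$$\theta_k=1+\tau g_k^Tv_{k-1},\quad\lambda_k=\frac{\theta_k}{\|g_k\|^2},\quad v_k=\tau v_{k-1}-\lambda_kg_k,\quad\Lambda_k=\tau\Lambda_{k-1}+\lambda_k.\tag{7}$$
The last defines the scalar $\Lambda_k$. Let $Q_k=\|v_k\|^2/\Lambda_k$, and let $z_k$ be the point at which $g_k$ is evaluated. Fix $0<\delta<\sigma<1$. We consider two step rules.

**(W) Weak Wolfe line search.** Take any $a_k\ge0$ and $g_{k+1}\in\partial_Bf(x_{k+1})$, where $x_{k+1}=z_{k+1}=x_k+a_kv_k$, such that
$$f(x_{k+1})\le f(x_k)-\delta a_k,\qquad g_{k+1}^Tv_k\ge-\sigma.\tag{8}$$

**(S) Single trial.** Let $z_{k+1}=x_k+\Delta v_k$ and $g_{k+1}\in\partial_Bf(z_{k+1})$. If $f(z_{k+1})\le f(x_k)-\delta\Delta$, set $x_{k+1}=z_{k+1}$. Otherwise set $x_{k+1}=x_k$, and report a failure if $g_{k+1}^Tv_k\notin[-\sigma,h^2]$.

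By Theorem 2.1 below, (8) is the usual pair of Wolfe conditions for $\alpha_k=a_k/\|g_k\|^2$. It can be satisfied whenever $f$ is bounded below. Indeed, at a minimizer of $f(x_k+av_k)+\delta a$ over $a\ge0$, the Clarke derivative of $f$ in the direction $v_k$ is at least $-\delta$, and some gradient attains that derivative. Zero steps are allowed because $x_k$ may lie on a kink.

**Algorithm 2.1.**

Step 0: Choose $x\in R^n$, $\Delta>0$, $h\ge2/(1-\sigma)$ and one of the rules (W), (S).

Step 1: Set $k=1$ and $x_1=z_1=x$. Take $g_1\in\partial_Bf(x)$ and compute $v_1,\Lambda_1$.

Step 2: If $Q_k>h$, the cycle has *failed*; double $h$. Otherwise, if $h^2\Delta\Lambda_k>1$, the cycle is *null*; halve $\Delta$. In either case set $x=x_k$ and go to Step 1.

Step 3: Apply the step rule. If it reports a failure, the cycle has *failed*; double $h$ and go to Step 1.

Step 4: If $f(x_{k+1})\le f(x_1)-\delta\Delta$, the cycle is *successful*; double $\Delta$, set $x=x_{k+1}$ and go to Step 1.

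Step 5: Compute $v_{k+1},\Lambda_{k+1}$ by (7), increase $k$ by one and go to Step 2.

An *iteration* is one pass through Step 2. Under (S) it costs at most two evaluations of $f$ and a gradient. A zero gradient reveals a stationary point, so we assume that none occurs. Put $\theta_0=(1-\sigma)/2$.

**Theorem 2.1.** *In every cycle, $g_k^Td_k=-\|g_k\|^2$, that is, $g_k^Tv_k=-1$. Moreover $\theta_k\ge\theta_0$, and*
$$p_k:=-\frac{v_k}{\Lambda_k}=\sum_{j\le k}\omega_jg_j,\qquad\omega_j=\frac{\tau^{k-j}\lambda_j}{\Lambda_k},\tag{9}$$
*is a convex combination of the gradients. Finally,*
$$Q_1=1,\qquad Q_k\le\max\{\tau Q_{k-1},2\}.\tag{10}$$

*Proof.* The first identity and (9) follow from (7). Step 5 is reached only if $g_{k+1}^Tv_k\ge-\sigma$, so $\theta_{k+1}\ge1-\tau\sigma\ge\theta_0$. Squaring $\tau v_{k-1}=v_k+\lambda_kg_k$ gives $\|v_k\|^2=\tau^2\|v_{k-1}\|^2+\lambda_k(2-\theta_k)$. Comparison with $\Lambda_k=\tau\Lambda_{k-1}+\lambda_k$ proves (10). □

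Call an index $k$ *regular* if Step 3 is executed with this index and $f(x_{k+1})>f(x_1)-\delta\Delta$. All indices preceding the current one are regular.

**Lemma 2.2.**

*(i) If Step 3 is executed with index $k$, then $\|v_k\|^2\le1/(h\Delta)$ and $\Delta\le\|g_1\|^2/h^2$.*

*(ii) If $k$ is regular and $j\le k+1$, then $z_j-x_1$ is a nonnegative combination of $v_1,\dots,v_{j-1}$ with coefficient sum at most $\Delta$. Both $\|z_j-x_1\|$ and $\|z_j-x_{k+1}\|$ are at most $\sqrt{\Delta/h}$.*

*(iii) A cycle has at most $2+2h\log^+(\|g_1\|^2/\Delta)$ iterations.*

*(iv) A null cycle ends with $\|p_k\|^2<h^3\Delta$.*

*Proof.* Passing Step 2 means $\|v_k\|^2\le h\Lambda_k\le1/(h\Delta)$. Since $\Lambda_k\ge\tau^{k-1}/\|g_1\|^2$ and $\log\tau\ge1/(2h)$, this gives (i) and (iii). Under (W), regularity and (8) give $\sum_{j\le k}a_j<\Delta$. Under (S), $x_{k+1}=x_1$ and $z_j=x_1+\Delta v_{j-1}$. This proves (ii). Part (iv) follows from $\|p_k\|^2=Q_k/\Lambda_k$. □

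## 3. Global convergence

**Assumption (3.1).** (i) The level set of $f$ at the starting point is bounded.

(ii) If (S) is used, $f$ is weakly convex on bounded sets. That is, for every ball there is $L$ such that, for all $z,z'$ in the ball and $g\in\partial f(z)$,
$$f(z')\ge f(z)+g^T(z'-z)-L\|z'-z\|^2.\tag{11}$$

**Remark 3.1.** Under (S), apply (11) with $z=z_{k+1}$ and $z'=x_k$ at a regular index. Lemma 2.2(i) gives $g_{k+1}^Tv_k>-\delta-L/h$. Thus $g_{k+1}^Tv_k\ge-\sigma$ holds automatically once $h\ge L/(\sigma-\delta)$.

**Theorem 3.1.** *Under Assumption (3.1), the base points of Algorithm 2.1 have a stationary cluster point.*

*Proof.* By Lemma 2.2, there are infinitely many cycles, and all gradients entering (7) are evaluated in a bounded set. Let $G$ bound their norms, as well as those of all trial gradients under (S). By (9), Lemma 2.2(ii) and upper semicontinuity of $\partial f$, it suffices to find cycles and indices along which $p_k\to0$ and $\Delta/h\to0$.

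Suppose that finitely many cycles fail, so that $h$ is eventually constant. The values of $\Delta$ in successful cycles are summable, and only these cycles increase $\Delta$. Hence $\Delta\to0$ and there are infinitely many null cycles. Lemma 2.2(iv) finishes this case.

Suppose that infinitely many cycles fail. Then $h\to\infty$, and $\Delta\le G^2/h^2$ in these cycles. By (10), $Q_k\le2\tau^h<6$ for $k\le\lceil h\rceil$. If a failed cycle reaches the index $k=\lceil h\rceil$, then $\Lambda_k\ge h\theta_0/G^2$ and $\|p_k\|^2\le6G^2/(h\theta_0)$. If it ends earlier and $h$ is large, Remark 3.1 shows that it ends under (S) with $g_{k+1}^Tv_k>h^2$. Then $\|p_k\|=Q_k/\|v_k\|\le6G/h^2$. □

## 4. Rate of convergence

For a $C^2$ manifold $M$, let $P$ be the nearest point projection onto $M$. For $y\in M$, let $T_y$ and $N_y$ be the orthogonal projectors onto the tangent and normal spaces, and let $\gamma_y$ be the gradient of $f|_M$ at $y$.

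**Assumption (4.1).** The function $f$ is weakly convex near $x_*$, and there is a $C^2$ manifold $M\ni x_*$ of codimension $c\ge1$ with these properties:

(i) $f|_M$ is $C^2$, with zero gradient and positive definite Hessian at $x_*$.

(ii) For some $\mu>0$ and all $z$ near $x_*$,
$$f(z)\ge f(P(z))+\mu\|z-P(z)\|.\tag{12}$$

This is the usual active manifold setting [16]. For its genericity among semialgebraic problems, see [15, 17]. For rule (W) we need more.

**Assumption (4.2).** Near $x_*$, $f=\max\{f_1,\dots,f_m\}$, where each $f_i$ is $C^2$ and equals $f$ on $M$. Any $c$ of the vectors $\nabla f_i(x_*)$ are linearly independent (the Haar condition).

**Remark 4.1.** Both assumptions hold at a nondegenerate solution of a minimax problem with $m\ge2$ active functions. This means that the active gradients are affinely independent, all multipliers are positive, and the second order sufficient condition holds. Take $M=\{f_1=\dots=f_m\}$ and $c=m-1$. The only linear relation among the gradients has positive coefficients. This gives the Haar condition. It also gives $\max_i\nabla f_i(x_*)^Tu>0$ for every nonzero normal vector $u$, which implies (12).

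Write $f_*=f(x_*)$. Under Assumption (4.1), choose $r_0$, $G\ge\mu$ and $L$ so that on the ball of radius $r_0$ about $x_*$ the function $f$ is $G$-Lipschitz, (11) and (12) hold, and, for $y\in M$,
$$\|z-P(z)-N_y(z-y)\|\le L\|z-y\|^2,\tag{13}$$
$$|f(z)-f(y)-\gamma_y^T(z-y)|\le L\big(\|N_y(z-y)\|+\|z-y\|^2\big),\tag{14}$$
$$0\le f(y)-f_*\le L\|\gamma_y\|^2,\qquad\|\gamma_y\|\le L\|y-x_*\|.\tag{15}$$
Here (13) holds because the vector on its left is $T_y(z-P(z))-N_y(P(z)-y)$. Inequality (14) follows from (13), the Lipschitz property and Taylor's formula on $M$, and (15) follows from (i).

Under Assumption (4.2), we arrange in addition that on this ball each $\nabla f_i$ is $L$-Lipschitz and bounded by $G$, and that any $c$ of the vectors $N_y\nabla f_i(y)$ form a matrix with least singular value at least $\mu$.

In the lemmas below, constants $C$ and the meaning of "near $x_*$" depend only on $\delta,\sigma,r_0,\mu,G,L$ and, for rule (W), on $c$.

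**Lemma 4.1.** *Under Assumption (4.1), let $z$ and $y\in M$ be near $x_*$, and let $g\in\partial_Bf(z)$. Then $\|g\|\ge\mu/2$, and*
$$g^TN_y(z-y)\ge\mu\|N_y(z-y)\|-C\|z-y\|^2,\tag{16}$$
$$\|T_yg-\gamma_y\|^2\le C\big(\|N_y(z-y)\|+\|z-y\|^2\big).\tag{17}$$

*Proof.* By (11) and (12),
$$g^T(z-P(z))\ge\mu\|z-P(z)\|-L\|z-P(z)\|^2.$$
With (13) this gives (16). It also gives $\|g\|\ge\mu/2$ for $z\notin M$. By (12) and (13), $f$ is not differentiable at points of $M$, so this bound extends to $M$ by taking limits.

Let $\zeta>0$ be small, with $\zeta^2$ at least the bracket in (17), and let $u$ be a unit tangent vector at $y$. Using (11), and then (14) at $z$ and at $z+\zeta u$, we get
$$\zeta g^Tu-L\zeta^2\le f(z+\zeta u)-f(z)\le\zeta\gamma_y^Tu+6L\zeta^2.$$
Hence $(g-\gamma_y)^Tu\le7L\zeta$, which proves (17). □

**Lemma 4.2.** *Under Assumption (4.1), a null cycle with base point $x$ near $x_*$ satisfies $f(x)-f_*\le Ch^3\Delta$, for either step rule.*

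*Proof.* The claim is trivial if $\Delta$ exceeds a fixed positive constant. We may therefore assume, by Lemma 2.2(ii), that all points of the cycle are near $x_*$. Let $k$ be the last index. We first show that
$$\sum_{j\le k}\omega_jg_j^T(z_j-x_k)\le h^2\Delta.\tag{18}$$
Under (S), this follows from $z_j-x_k=\Delta v_{j-1}$ and $g_j^Tv_{j-1}\le h^2$. Under (W), $z_j-x_k=-\sum_{i=j}^{k-1}a_iv_i$. Exchanging the sums, the left side of (18) becomes
$$\sum_{i<k}a_i\frac{\tau^{k-i}\|v_i\|^2}{\Lambda_k}\le\sum_{i<k}a_iQ_i\le h\Delta.$$

Now average (11) at the points $z_j$ with the weights $\omega_j$. Use (18), the bound $f(z_j)\ge f(x_k)-\delta\Delta$, and Lemma 2.2(ii) and (iv). For $z'$ near $x_*$ this gives
$$f(z')+(2L+1)\|z'-x_k\|^2\ge f(x_k)-Ch^3\Delta.$$
Let $y=P(x_k)$, $\nu=\|x_k-y\|$ and $z'=y-\alpha\gamma_y$, with $\alpha=1/(6L+2)$. By (12) and (14), the left side is at most $f(x_k)-\frac\mu2\nu-\frac\alpha2\|\gamma_y\|^2$. Thus $\nu+\|\gamma_y\|^2\le Ch^3\Delta$. Finally, (15) gives $f(x)-f_*\le\delta\Delta+G\nu+L\|\gamma_y\|^2$. □

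The next lemma is a quantitative form of a classical fact on products of projections [19].

**Lemma 4.3.** *Let $n_1,\dots,n_m$ lie in a $c$-dimensional space, with $\|n_i\|\le G$, and let any $c$ of them have least singular value at least $\mu$. Fix $|t|\le2$ and put $B=2\sqrt c/\mu$. Let $u_1,\dots,u_r$ arise from $u_0$ by successive orthogonal projections onto hyperplanes $\{u:n_i^Tu=t\}$, using at most $c$ distinct indices. Then*
$$\|u_j\|\le\|u_0\|+2B,\qquad\sum_{j\le r}\|u_j-u_{j-1}\|^2\le(\|u_0\|+B)^2.$$
*If exactly $c$ indices are used, then $\|u_r\|\le q\|u_0\|+2B$, where $q<1$ depends only on $c,G,\mu$.*

*Proof.* The hyperplanes used have a common point $\bar u$ with $\|\bar u\|\le B$. The vectors $e_j=u_j-\bar u$ undergo linear orthogonal projections, so
$$\eta^2:=\sum_{j\le r}\|e_j-e_{j-1}\|^2=\|e_0\|^2-\|e_r\|^2.$$
This proves the first two claims.

Let $S_l$ be the projector onto the span of the first $l$ distinct normals used. We show that $\|S_le_0\|\le C_l\eta$, starting with $C_0=0$. Suppose that the next new normal $n_i$ first occurs at step $j$. Then $e_{j-1}-e_0$ lies in the range of $S_l$, and $\|S_le_{j-1}\|\le\|S_le_0\|$. Hence $\|e_{j-1}-e_0\|\le2C_l\eta$. Since $|n_i^Te_{j-1}|\le G\eta$, we get $|n_i^Te_0|\le G(1+2C_l)\eta$. The earlier normals satisfy the same bound, so we may take $C_{l+1}=\sqrt c\,G(1+2C_l)/\mu$.

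If $c$ indices occur, then $\|e_0\|\le C_c\eta$. Therefore $\|e_r\|\le q\|e_0\|$ with $q^2=1-C_c^{-2}$. □

The main step is to show that the amplification never builds up across the valley.

**Lemma 4.4.** *Suppose that Assumption (4.1) holds, and also Assumption (4.2) if rule (W) is used. There is a constant $h_*$ such that no cycle with $h\ge h_*$ and base point near $x_*$ fails.*

*Proof.* We may assume that Step 3 is executed, so $\Delta\le G^2/h^2$. For large $h$, Lemma 2.2 and Remark 3.1 show that at every regular index $z_{k+1}$ is near $x_*$ and $g_{k+1}^Tv_k\ge-\sigma$. Define $v_{k+1}$ by (7) at every regular index; then $\theta_{k+1}\ge\theta_0$. By (10), it suffices to prove, with $C$ independent of $h$, that
$$Q_k\le C\quad\text{and}\quad g_{k+1}^Tv_k\le C\quad\text{at all regular indices}.\tag{19}$$
Let $x$ be the base point, $y=P(x)$, $\nu=\|x-y\|$ and $K=32G/\mu^2$.

*Case 1: $\nu>K\Delta$.* Let $\|z-x\|\le4\Delta/\mu$ and $g\in\partial_Bf(z)$. By (11) and (12),
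$$g^T(y-x)\le-\mu\nu+2G\|z-x\|+L\|y-z\|^2\le-\mu\nu+\tfrac14\mu\nu+4L\nu^2\le-\tfrac12\mu\nu.$$
So $\bar v=2(y-x)/(\mu\nu)$ satisfies $g^T\bar v\le-1$.

We show by induction, as for the relaxation method [18], that $\|v_k-\bar v\|\le2/\mu$. This holds for $v_0=0$. If it holds up to $k$, and $k$ is zero or regular, then $\|v_j\|\le4/\mu$ for $j\le k$. Lemma 2.2(ii) gives $\|z_{k+1}-x\|\le4\Delta/\mu$, so $g_{k+1}^T(v_{k+1}-\bar v)\ge0$. Therefore
$$\|v_{k+1}-\bar v\|^2\le\|\tau v_k-\bar v\|^2-\lambda_{k+1}^2\|g_{k+1}\|^2\le\Big(\frac2\mu+\frac4{\mu h}\Big)^2-\frac{\theta_0^2}{G^2}\le\frac4{\mu^2}$$
for large $h$. Thus $\|v_k\|\le4/\mu$, and (19) follows because $Q_k=-p_k^Tv_k$.

*Case 2: $\nu\le K\Delta$.* Write $N=N_y$, $T=T_y$, $\gamma=\gamma_y$ and $w_k=Nv_k$. We shall choose a constant $R$ and prove that $\|w_k\|\le R$ at all regular indices. Below, $o(1)$ denotes a quantity that, for fixed $R$, tends to zero uniformly as $h\to\infty$ and $x\to x_*$.

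Let $k$ be regular, and suppose that $\|w_j\|\le R$ for $j\le k$. For $j\le k+1$, Lemma 2.2 gives
$$\|N(z_j-y)\|\le(K+R)\Delta,\qquad\|z_j-y\|^2\le2K^2\Delta^2+2\Delta/h=o(1)\Delta.$$
By (17) and $\|v_k\|\le(h\Delta)^{-1/2}$, it follows that $(Tg_j-\gamma)^Tv_k=o(1)$. Using this for $j=k+1$, and averaging it over $j\le k$, we obtain
$$g_{k+1}^Tv_k=g_{k+1}^Tw_k+\gamma^Tv_k+o(1),\qquad\gamma^Tv_k=-\frac{\|Tv_k\|^2}{\Lambda_k}+o(1)\le o(1).\tag{20}$$
Since $g_{k+1}^Tv_k\ge-\sigma$, we also have $\gamma^Tv_k\ge-GR-2$. Hence
$$g_{k+1}^Tv_k\le GR+1,\qquad Q_k=-p_k^Tw_k-\gamma^Tv_k+o(1)\le2GR+3.$$
Thus the bound on $w_k$ implies (19). We prove that bound by induction, separately for the two rules. Note that $\|w_1\|\le2/\mu$ by Lemma 4.1.

*Rule (S).* Put $R_1=(2GK+4)/\mu$ and $R=2R_1+4(GR_1+1)/\mu$, and write $g=g_{k+1}$. Since $N(z_{k+1}-y)=x-y+\Delta w_k$, inequality (16) gives
$$g^Tw_k\ge\mu\|w_k\|-2GK-1.$$
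By (20), $\theta_{k+1}\le\tau g^Tw_k+2$. From $w_{k+1}=\tau w_k-\lambda_{k+1}Ng$ we therefore obtain
$$\|w_{k+1}\|^2\le\tau^2\|w_k\|^2-\lambda_{k+1}(\tau g^Tw_k-2).$$
If $R_1\le\|w_k\|\le R$, then $g^Tw_k\ge3$. In that case $\|w_{k+1}\|^2\le\tau^2R^2-\theta_0/G^2\le R^2$ for large $h$. If $\|w_k\|<R_1$, then $\|w_{k+1}\|\le2R_1+\theta_{k+1}/\|g\|\le R$ by Lemma 4.1. This completes the induction.

*Rule (W).* Put $n_i=N\nabla f_i(y)$, and let $\Pi_{i,t}$ be the projection of the normal space onto $\{u:n_i^Tu=t\}$. With $q$ and $B$ from Lemma 4.3, set
$$R_1=\max\Big\{\frac2\mu,\frac{2B+1}{1-q}\Big\},\qquad R=R_1+2B+1.$$
Fix an integer $J>G^2(R_1+B)^2/\theta_0^2$.

Each gradient of $f$ is the gradient of an active piece. So $g_{k+1}=\nabla f_i(z_{k+1})=n_i+o(1)$ for some $i$. Put $t_k=-1-\gamma^Tv_k$, which lies in $[-2,GR+1]$. By (20),
$$\theta_{k+1}=n_i^Tw_k-t_k+o(1),\qquad n_i^Tw_k-t_k\ge1-\sigma-o(1).\tag{21}$$
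In particular, $\lambda_{k+1}$ is bounded. Since $\gamma=o(1)$, the recurrence (7) gives
$$w_{k+1}=\Pi_{i,t_k}(w_k)+o(1),\qquad t_{k+1}=t_k+o(1).\tag{22}$$

Suppose now that $\|w_k\|\le R_1$, as is true for $k=1$. We show that the norms stay at most $R$ until they return to at most $R_1$ or the regular indices are exhausted. Repeating this argument completes the induction.

If $t_k\ge0$, then (21) gives
$$\|\Pi_{i,t_k}(w_k)\|^2=\|w_k\|^2-\frac{(n_i^Tw_k)^2-t_k^2}{\|n_i\|^2}\le R_1^2-\frac{\theta_0^2}{G^2}.$$
Hence $\|w_{k+1}\|\le R_1$.

If $t_k<0$, put $u_0=w_k$ and $u_j=\Pi_{i_j,t_k}(u_{j-1})$, where $i_j$ is the piece that supplies $g_{k+j}$. Stop when $c$ distinct pieces have been used, when the regular indices are exhausted, or when $j=J$. Lemma 4.3 gives $\|u_j\|\le R_1+2B$. Projections are nonexpansive and $J$ is fixed, so (22) gives, by induction on $j$,
$$w_{k+j}=u_j+o(1),\qquad t_{k+j}=t_k+o(1),\qquad\|w_{k+j}\|\le R.$$
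By (21), each step satisfies $\|u_j-u_{j-1}\|\ge\theta_0/G$. The sum in Lemma 4.3 therefore prevents $j$ from reaching $J$. Unless the regular indices are exhausted, $c$ pieces have been used, and
$$\|w_{k+j}\|\le qR_1+2B+o(1)\le R_1.\qquad\square$$

**Theorem 4.5.** *Suppose that Assumption (4.1) holds, and also Assumption (4.2) if rule (W) is used. There are a ball $U$ about $x_*$ and a constant $C_*$ with the following property. For every $0<\varepsilon\le1/2$, every run of Algorithm 2.1 whose base points lie in $U$ reaches a point with $f-f_*\le\varepsilon$ within*
$$C_*\log^2(1/\varepsilon)$$
*iterations. Under (S), the number of evaluations has the same order.*

*The radius of $U$ depends only on $\delta,\sigma,r_0,\mu,G,L$ and, for (W), on $c$. The constant $C_*$ depends only on these and on the initial $h$ and $\Delta$.*

*Proof.* Choose $U$ so that Lemmas 4.2 and 4.4 apply and $0\le f-f_*\le1$ on $U$. Let $e_l$, $\Delta_l$ and $h_l$ be the value of $f-f_*$ at the base point, the target and the parameter of cycle $l$.

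By Lemma 4.4, $h_l\le\bar h=\max\{h_1,2h_*\}$, and at most $\log_2\bar h$ cycles fail. By Lemma 4.2, a null cycle has $e_l\le K_1\Delta_l$, where $K_1=C\bar h^3$. Put $\chi=\min\{1,\Delta_1,1/(2K_1)\}$. The values $e_l$ do not increase, and only null cycles reduce $\Delta_l$. Induction therefore gives $\Delta_l\ge\chi e_l$ for all $l$. In particular, a successful cycle has $e_{l+1}\le(1-\delta\chi)e_l$.

Suppose that $e_l>\varepsilon$, and that cycle $l$ is preceded by $s$ successful and $t$ null cycles. Then
$$(1-\delta\chi)^s>\varepsilon,\qquad2^{s-t}\Delta_1=\Delta_l>\chi\varepsilon.$$
Hence $l=O(\log(1/\varepsilon))$. By Lemma 2.2(iii), each of these cycles has at most $2+2\bar h\log^+(G^2/(\chi\varepsilon))$ iterations. □

**Corollary 4.6.** *Under the assumptions of Theorem 4.5, the bound $O(\log^2(1/\varepsilon))$ holds, with a constant depending on the run, in each of these cases:*

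*(a) the base points converge to $x_*$;*

*(b) rule (S) is used and $x_*$ is a cluster point of the base points;*

*(c) $f$ is convex and the starting point is arbitrary.*

*Proof.* In case (a), discard finitely many cycles. The other cases reduce to (a), because $x_*$ is a strict local minimizer. In case (b), the values decrease to $f_*$, so $x_*$ is an isolated cluster point. The base point moves only in successful cycles, by at most $\sqrt{\Delta/h}$, and these distances tend to zero. Hence the base points converge. In case (c), $x_*$ is the only stationary point and the level sets are bounded, so Theorem 3.1 applies. □

## 5. Worst-case examples

We report no numerical experiments and make no claim about practical speed. We compare the method instead with the other methods of the form (2) on explicit functions.

Let $n_1,\dots,n_5\in R^2$ be the vertices, in order, of a regular pentagon on the unit circle. Let $H$ be the $\ell\times\ell$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(5/2,\dots,5/2,2)$, a variant of the usual worst-case matrix [20]. Its eigenvalues lie in $[1/2,9/2]$. Define
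$$F_\ell(u,y)=\max_in_i^Tu+\tfrac12y^THy,\qquad(u,y)\in R^2\times R^\ell.$$
This convex function satisfies Assumptions (4.1) and (4.2) at the origin, with $M=\{u=0\}$, $c=2$ and constants independent of $\ell$.

**Theorem 5.1.** *There are $\ell_0$ and $b>0$, depending only on $\sigma$, such that for every $\ell\ge\ell_0$ there is a starting point of norm at most $2^{-\ell}$ with the following property. For any choice of coefficients in (2) with $g_k^Td_k<0$, there are weak Wolfe steps and gradients, in the sense of (W), for which*
$$F_\ell(x_{k+1})\ge2^{-4\ell-4}\qquad\text{for all }k\le b\ell^2.$$

*Proof.* Let $r=2^{-\ell}\le(1-\sigma)/4$, and take $x_1=(0,y_1)$ with $y_1=r(2^{-1},\dots,2^{-\ell})^T$. Then $Hy_1=r(1,0,\dots,0)^T$ and $F_\ell(x_1)=r^2/4$. On the corresponding level set, $\|x\|\le2r$ and all gradients have norms in $[1,1+2r]$. In particular, every step has length at most $4r$.

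Let $\alpha_k$ be the least $\alpha\ge0$ at which the right derivative of $F_\ell(x_k+\alpha d_k)$ is at least $\sigma g_k^Td_k$. The Armijo condition holds, because $\delta<\sigma$. At $x_{k+1}$, some active piece has slope at least $\sigma g_k^Td_k$ along $d_k$, and some active piece has slope at most this number. Active pieces are consecutive around the pentagon, so these two pieces can be chosen equal or adjacent. Let $g_{k+1}$ be the gradient of the first. The Wolfe curvature condition then holds.

The two gradients form an angle of at most $72^\circ$, and the second forms an obtuse angle with $d_k$. So the angle $\phi$ between $g_{k+1}$ and $d_k$ exceeds $18^\circ$. Also $\cos\phi\ge-\sigma(1+2r)\ge-(1+\sigma)/2$. Hence $\sin\phi\ge s$ for some $s=s(\sigma)\in(0,1]$. Whatever coefficients are chosen, the unit directions $\hat d_k=d_k/\|d_k\|$ therefore satisfy
$$\hat d_{k+1}=A_k\hat d_k+B_kg_{k+1},\qquad|A_k|,|B_k|\le1/s.$$

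On $R^\ell$ use the norm $|y|_*=\max_ir^{-i}|y^{(i)}|$. Since $H$ is tridiagonal, $|Hy|_*\le(2/r)|y|_*$. Let $D_k$ be this norm of the $y$-part of $\hat d_k$, with $D_0=0$, and let $E_k=|y_k-y_1|_*/r$. Then $|Hy_k|_*\le1+2E_k$, and so
$$D_k\le(D_{k-1}+1+2E_k)/s,\qquad E_{k+1}\le E_k+4D_k.$$
Thus $W_k=D_{k-1}+1+2E_k$ satisfies $W_1=1$ and $W_{k+1}\le(10/s)W_k$. Consequently
$$|y_{k+1}^{(\ell)}-y_1^{(\ell)}|\le\tfrac12r^{\ell+1}(10/s)^k.$$
For $k\le\ell(\ell-1)/\log_2(10/s)$, the right side is at most $r^2/2$, while $y_1^{(\ell)}=r^2$. For these $k$ we get $F_\ell(x_{k+1})\ge\frac14\|y_{k+1}\|^2\ge r^4/16$. □

For large $\ell$, the level set in this proof lies in the ball $U$ of Theorem 4.5. The worst-case dimension-free order for two-term methods under (W) is therefore exactly $\log^2(1/\varepsilon)$. This does not exclude faster rates with constants depending on $n$, or with other step rules.

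Our last result shows that the amplification in (6) cannot be dropped.

**Theorem 5.2.** *Let $f(u,y)=|u|+y^2/2$ on $R^2$, let $K$ be a positive integer, and start at*
$$(u_1,y_1)=\Big(\frac{1-\delta}{64K},\frac1{8\sqrt K}\Big).$$
*For every method (2), (4) that satisfies (5) at all iterations, restarts included, there are positive weak Wolfe steps, ending at points of differentiability, such that $f(x_k)\ge1/(512K)$ for $k\le K+1$.*

*Proof.* By (4), $v_k$ is the sum of $-g_k/\|g_k\|^2$ and $\beta_k/\beta_k^{FR}$ times the component of $v_{k-1}$ orthogonal to $g_k$. Since $\|g_k\|\ge1$, condition (5) gives $\|v_k\|^2\le k$. This is the estimate used in [1].

We choose steps with $0<|u_{k+1}|\le|u_k|/2$ and $a_k\le2|u_k|$. As long as this is done,
$$|y_k-y_1|\le4u_1\sqrt K\le\frac1{16\sqrt K}.$$
Write $v_k=(w,Y)$ for $k\le K$. Then $|y_kY|\le1/4$, so $g_k^Tv_k=-1$ implies $w\,\mathrm{sign}(u_k)\le-3/4$. The ray therefore meets the kink at some $\bar a\le4|u_k|/3$.

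Before $\bar a$, the slope is $-1+aY^2\le-1+\frac43u_1K<-\delta$. After $\bar a$, it is $|w|+y_kY+aY^2\ge1/2$. Hence any $a_k$ slightly larger than $\bar a$ satisfies (8) and the required bounds. Finally, $y_k\ge1/(16\sqrt K)$ gives the claim. □

The function in Theorem 5.2 satisfies Assumptions (4.1) and (4.2). For large $K$, from the same starting points and under every weak Wolfe line search, Algorithm 2.1 gets below the value $1/(512K)$ in $O(\log^2K)$ iterations.
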